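# The Size of the Subjective State Space under Approximation: Positive versus Signed States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kreps showed that a preference for flexibility over menus from $n$ alternatives is represented by a sum of state-dependent maxima. We ask how many states are needed if the sum only has to predict the choice between two uniformly random menus, with error at most a fixed $\varepsilon\in(0,1/2)$. For large $n$, the worst-case answer lies between $2^{n-\sqrt n(\log n)^{10}}$ and $2^{n-c_1\sqrt n}$. If states may enter with a negative sign, it lies between $2^{\sqrt n/(\log n)^6}$ and $2^{c_2\sqrt n\log n}$. The constants $c_1,c_2>0$ depend only on $\varepsilon$. Moreover, some preferences satisfying Kreps' axioms have an exact signed representation with $2^{O(\log^5 n)}$ states, while every utility with at most $2^{n-2n/\log n}$ positive states predicts them with probability $1/2+o(1)$. We obtain a similar separation for classifiers built from weak orders.

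## 1 Introduction

We study how large a subjective state space must be in order to account for most of an agent's choices among menus.

Someone who likes to keep her options open may be unsure of her future tastes. Kreps (1979) proved that, under two axioms, she can always be described in this way. There is a list of states, each with its own utility function, and she values a menu by adding up the best utility that it offers in each state. The number of states is then a natural measure of the complexity of her behavior. Hamze Bajgiran and Echenique (2022) relate such measures to closure operators. They also bound the size of *signed* representations, in which some states are subtracted.

These results concern exact representations, which may need exponentially many states. One could hope that most of the states serve only to fit a few unusual comparisons, so that a much smaller model would predict nearly every choice. One could also expect negative states, which usually stand for temptation, to be of little use for an agent who always prefers larger menus. We show that both expectations fail.

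Consider a cook who values a stock of ingredients by the number of recipes it allows her to complete. She breaks ties in favor of larger stocks, and so she satisfies Kreps' axioms. Suppose there are $n$ ingredients, and her recipes are random sets of a suitable size and number. We ask her to choose between two uniformly random menus. Kreps' theorem provides an additive model that gets every such choice right. Yet every additive model with at most

$$2^{\,n-\sqrt n(\log n)^{10}}$$

positive states is right with probability only $1/2+o(1)$. A model can therefore have $2^{n-o(n)}$ states, against $2^n$ menus in all, and still do asymptotically no better than a coin.

The bound is close to optimal. For every fixed error and large $n$, a number $2^{n-c_1\sqrt n}$ of positive states suffices for every preference for flexibility. With negative states, $2^{c_2\sqrt n\log n}$ suffice. We thus determine both worst-case complexities, at every fixed error below $1/2$, up to powers of $\log n$ multiplying the $\sqrt n$ term.

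The main work is the lower bound for positive states. It follows from a general result, Theorem 1: unless a positive additive utility has nearly $2^n$ states, adding one of the cook's recipes to a typical menu hardly changes the menu's rank. The same theorem gives closure operators that no positively weighted vote among a comparable number of weak orders can predict.

## 2 Literature Review

Additive representations originate with Kreps (1979); see Nehring (1999) for their connection to Möbius inversion. Dekel, Lipman and Rustichini (2001) allow negative states for menus of lotteries, and Kopylov (2009) counts positive and negative states in their setting. Gorno (2016) shows that every preference over the menus of a finite set has a signed representation. Chambers, Miller and Yenmez (2020) represent closure operators by weak orders. Our starting point is Hamze Bajgiran and Echenique (2022), who take the number of weak orders as a measure of complexity and apply it to menus and classifiers. All of these papers study exact representations.

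The closest results on approximation concern monotone Boolean functions under the uniform distribution. O'Donnell and Wimmer (2007) exhibit one that requires disjunctive normal forms (DNFs) of size $2^{\Omega(n/\log n)}$ at a small constant error. Blais, Håstad, Servedio and Tan (2014) show that size $2^{n-\Omega(\sqrt n)}$ always suffices for constant error. Bshouty and Tamon (1996) approximate monotone functions by polynomials of degree $O(\sqrt n)$. Our two upper bounds adapt the last two results to preferences.

Our lower bound applies to thresholds of arbitrary nonnegative combinations of unnegated conjunctions, and holds at every fixed error below $1/2$. DNFs without negated variables are a special case. Unlike the bound of O'Donnell and Wimmer, ours does not cover DNFs with negated variables.

The random recipes are a version of the random DNFs of Talagrand (1996). Related constructions underlie the learning lower bounds of Blum, Burch and Langford (1998), which are close in spirit to our counting argument for signed states. That negation can help in representing monotone objects is familiar from circuit complexity (Ajtai and Gurevich 1987) and neural networks (Mikulincer and Reichman 2022). Our proofs use an entropy inequality of Csiszár (1975) and the size-biasing idea behind Poisson approximation (Chen 1975). The standard probabilistic inequalities that we use are in Boucheron, Lugosi and Massart (2013).

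## 3 Model and preliminaries

### 3.1 Preliminary definitions and notational conventions

Let $X=\{1,\dots,n\}$. A ***menu*** is a subset of $X$. In probabilities, $A$ and $B$ denote independent, uniformly distributed menus. We write $\log$ for the logarithm in base two and set $\ell=\log n$. Asymptotic notation refers to $n\to\infty$, and implied constants are absolute.

A ***closure operator*** is an extensive, monotone and idempotent map $f:2^X\to2^X$ with $f(\emptyset)=\emptyset$. A weak order $\succeq$ on $X$ defines the closure operator

$$f_\succeq(A)=\{x: y\succeq x\text{ for some }y\in A\}.$$

Every closure operator is an intersection of such operators. Following Hamze Bajgiran and Echenique, we call the least number needed its ***minimum number of weak orders*** (MNWO).

### 3.2 Preferences and additive utilities

A ***preference*** $\trianglerighteq$ is a weak order on $2^X$, with strict part $\rhd$ and indifference $\approx$. It is a ***Kreps preference*** if it satisfies:

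1. *Desire for flexibility:* $B\subseteq A$ implies $A\trianglerighteq B$.
2. *Ordinal submodularity:* $A\approx A\cup B$ implies $A\cup E\approx A\cup B\cup E$ for every menu $E$.

**Definition 1.** A ***signed additive utility*** with $s$ states is a function

$$U(A)=\sum_{i=1}^s e_i\max_{x\in A}u_i(x),$$

where $e_i\in\{-1,1\}$, $u_i:X\to[0,\infty)$, and a maximum over $\emptyset$ is zero. It is ***positive*** if every $e_i$ equals one.

Probabilities of states are absorbed into the $u_i$, whose magnitudes are unrestricted. Since $\max_{x\in A}u(x)=\int_0^\infty\mathbf 1[A\cap\{u>t\}\ne\emptyset]\,dt$, a positive additive utility with $s$ states has the form

$$U(A)=\sum_T w_T\,\mathbf 1[A\cap T\neq\emptyset],\qquad w_T>0. \tag{1}$$

The sum is over at most $ns$ nonempty sets $T$, which we call the ***terms*** of $U$. Conversely, a summand of this form, with a coefficient of either sign, uses one state.

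**Definition 2.** Given $A$ and $B$, a utility $U$ predicts the menu with the higher value, and tosses a fair coin if the values are equal. Its ***error*** for $\trianglerighteq$ is the probability that the predicted menu is strictly worse, according to $\trianglerighteq$, than the other one.

### 3.3 Bundles

A ***list of bundles*** is a sequence $C_1,\dots,C_m$ of $k$-element subsets of $X$. These are the recipes of the introduction. Put

$$N(A)=|\{i:C_i\subseteq A\}|,\qquad \lambda=\mathbb E\,N(A)=m2^{-k}.$$

Throughout, we assume that

$$\ell^5\le k\le \sqrt n/\ell^5,\qquad 1/2\le\lambda\le\ell. \tag{2}$$

A property holds for ***almost every list*** if its probability tends to one when the $C_i$ are drawn independently and uniformly. Once a list is fixed, $C$ denotes a uniformly chosen entry, independent of $A$ and $B$.

**Example 1.** The indicator that a menu contains both $1$ and $2$ equals

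$$\mathbf 1[1\in A]+\mathbf 1[2\in A]-\mathbf 1[A\cap\{1,2\}\ne\emptyset].$$

Here a negative state expresses complementarity. More generally, inclusion–exclusion gives

$$N(A)=\sum_{i=1}^m\ \sum_{\emptyset\ne T\subseteq C_i}(-1)^{|T|+1}\,\mathbf 1[A\cap T\ne\emptyset]. \tag{3}$$

Thus $N$ is a signed additive utility with at most $\lambda4^k$ states.

## 4 A general property of positive additive utilities

Define

$$s_k=2^{\,n-2n\ell^4/k}.$$

**Theorem 1.** *Assume (2). Almost every list has the following property. For every positive additive utility $U$ with at most $s_k$ states, and every $\theta\in\mathbb R$,*

$$\Pr\big(U(A)\le\theta<U(A\cup C)\big)=O(\ell^{-1/2}).$$

If $C$ were a fresh random set of size $k$, the conclusion would hold for every increasing $U$, because $k$ is much smaller than $\sqrt n$. In the theorem, however, $U$ may be chosen after the list is known, and it has far more parameters than are needed to write the list down.

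Positivity is essential. The signed utility $N$ is increasing, and it rises whenever a missing bundle is added.

## 5 Application 1: Choice over menus

The ***bundle preference*** of a list is the preference represented by

$$W(A)=N(A)+\sum_{x\in A}2^{-x}.$$

This function is one-to-one and strictly increasing. Hence $A\approx A\cup B$ only when $B\subseteq A$, and the bundle preference is a Kreps preference.

Its closure operator in Kreps' sense is the identity, whose MNWO is $n$. If states may be aggregated by any increasing function, then $n$ states represent it exactly, one recording the availability of each alternative. Requiring the aggregator to be a sum changes matters.

**Theorem 2.** *Let $\ell^5\le k\le\sqrt n/\ell^5$, $\lambda=\lceil\log\log\log n\rceil$ and $m=\lambda2^k$. For almost every list, the bundle preference has the following properties.*

1. *Every positive additive utility with at most $s_k$ states has error $1/2+o(1)$.*
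2. *Some signed additive utility with at most $5^k$ states represents it exactly.*
3. *Every signed additive utility with at most $2^k/n^3$ states has error $1/2+o(1)$.*

*The $o(1)$ terms are uniform over the utilities.*

With $k=\lceil\ell^5\rceil$, an exact signed representation needs only $2^{O(\log^5n)}$ states, while $2^{n-2n/\log n}$ positive states give a vanishing advantage over a coin.

The next result gives upper bounds that apply to all preferences for flexibility.

**Proposition 3.** *For every $\varepsilon\in(0,1/2)$ there are $c_1,c_2>0$ such that the following holds for large $n$. Every preference satisfying desire for flexibility is predicted with error at most $\varepsilon$ by*

1. *a positive additive utility with at most $2^{n-c_1\sqrt n}$ states, and*
2. *a signed additive utility with at most $2^{c_2\sqrt n\log n}$ states.*

Let $s^+(n,\varepsilon)$ be the least $s$ such that every Kreps preference on $n$ alternatives is predicted, with error at most $\varepsilon$, by a positive additive utility with at most $s$ states. Define $s^\pm(n,\varepsilon)$ in the same way for signed utilities.

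**Theorem 4.** *For every fixed $\varepsilon\in(0,1/2)$ there are $c_1,c_2>0$ such that, for large $n$,*

$$2^{\,n-\sqrt n(\log n)^{10}}\le s^+(n,\varepsilon)\le2^{\,n-c_1\sqrt n},$$

$$2^{\sqrt n/(\log n)^6}\le s^\pm(n,\varepsilon)\le2^{\,c_2\sqrt n\log n}.$$

The upper bounds are Proposition 3. The lower bounds are parts 1 and 3 of Theorem 2 with $k=\lfloor\sqrt n/\ell^5\rfloor$.

## 6 Application 2: Complexity of classifiers

Viewed as a classifier, a closure operator decides whether a data point $x$ belongs to the class $f(A)$ generated by a sample $A$. A ***random query*** consists of a uniform $x\in X$ and a uniform $A\subseteq X\setminus\{x\}$.

A ***vote*** among weak orders $\succeq_1,\dots,\succeq_s$ answers "yes" to the query when

$$\sum_{i=1}^s\alpha_{ix}\,\mathbf 1[x\in f_{\succeq_i}(A)]>\theta_x.$$

The weights and the threshold are real numbers that may depend on $x$. The vote is ***positive*** if all weights are nonnegative. Intersecting the operators $f_{\succeq_i}$ amounts to the positive vote that requires unanimity.

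Given a list, let $f(A)=X$ if $A$ contains a bundle, and $f(A)=A$ otherwise. This is a closure operator.

**Theorem 5.** *Let $\ell^5\le k\le\sqrt n/\ell^5$ and $m=\lceil2^k\ln2\rceil$. For almost every list, every positive vote among at most $s_k$ weak orders agrees with $f$ on a random query with probability $1/2+o(1)$. In particular, this holds for every closure operator whose MNWO is at most $s_k$. In contrast, some vote with weights of both signs, among at most $n4^k$ weak orders, agrees with $f$ on every query.*

## 7 Discussion

We first explain the proof of Theorem 1. Think of (1) as a system of penalties: a menu loses $w_T$ when it misses the term $T$. Small terms are handled by a moment calculation, so the difficulty lies with large terms.

If there are at most $s_k$ states, then a typical menu that misses a term misses it with room to spare. There is a fairly large set $D$ of further alternatives that could all be added without meeting the term. We want to conclude that a whole bundle can usually be added without escaping all the relevant penalties. A single $D$ does not give this, since it accommodates only a tiny fraction of the bundles.

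We therefore average over the available sets $D$, choosing the average that maximizes an entropy. The maximal entropy is bounded and monotone in the menu, so the maximizer changes slowly with the menu. This stability lets us pass from a small part of a bundle to all of it.

**Remark.** Utility *levels* are easy to approximate. Suppose $U$ represents the preference of Theorem 2 exactly, and is scaled to be an expectation of maxima of utilities with values in $[0,1]$. By Hoeffding's inequality, an average over some sample of $s$ states is within $\sqrt{n/s}$ of $U$ on every menu. Take $s=\lfloor s_k\rfloor$. The sampled utility has error $1/2+o(1)$, so $U$ must decide at least a fraction $1/2-o(1)$ of all comparisons by margins of at most $2^{-n/2+o(n)}$.

Our results are asymptotic, worst-case statements for uniformly distributed menus. We have not optimized the powers of $\log n$. We leave open whether the lower bound for positive states survives when a small number of negative states is also allowed.

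## 8 Proofs

We take $n$ large throughout, and set

$$j=\lceil\ell\rceil,\qquad d=\lceil n\ell^3/k\rceil.$$

We use two standard facts about total variation distance. Changing the inclusion probability of every alternative from $1/2$ by at most $\sigma$ changes the law of a random subset by $O(\sigma\sqrt n)$. Shifting a $\mathrm{Binomial}(n-k,1/2)$ variable by an integer $u\ge1$ changes its law by $O(u/\sqrt n)$.

### 8.1 Two lemmas on random lists

**Lemma 6.** *Almost every list has the following properties.*

*(a) $\Pr(x\in C)\le2k/n$ for every $x\in X$.*

*(b) $\Pr\big(|C\cap D|<(1-1/j)kd/n\big)=O(1/\ell)$ for every $D\subseteq X$ of size $d$.*

*(c) $\Pr\big(N(A\cup C)\ne N(A)+1\big)\le1/\ell$.*

*Proof.* For a uniform $k$-set, the probability in (a) is $k/n$. Its intersection with $D$ has mean size $kd/n\ge\ell^3$, and variance at most the mean. So the probability in (b) is at most $j^2/\ell^3$ for a uniform $k$-set. Since $m$ exceeds every fixed power of $n$, Hoeffding's inequality and a union bound over $x$ and $D$ give (a) and (b).

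For (c), let $C',C''$ be independent uniform $k$-sets. Then

$$\mathbb E\,2^{|C'\cap C''|}=\mathbb E\sum_{T\subseteq C'}\mathbf 1[T\subseteq C'']\le(1+k/n)^k.$$

Hence $C''$ is contained in $A\cup C'$ but not in $A$ with probability at most $2^{-k}((1+k/n)^k-1)$. The probability in (c) therefore has expectation at most $2^{-k}+O(\lambda k^2/n)=O(\ell^{-9})$ over lists. Markov's inequality gives (c). ∎

An ***increasing system*** assigns to each $Y\subseteq X$ a possibly empty family $\mathcal D(Y)$ of $d$-element subsets of $Y$, with $\mathcal D(Y)\subseteq\mathcal D(Y')$ whenever $Y\subseteq Y'$. A pair $(Y,C)$ is ***blocked*** if $\mathcal D(Y)\ne\emptyset$ and there are no sets $R,D$ with

$$R\subseteq Y\cap C,\qquad R\subseteq D\in\mathcal D\big((Y\setminus C)\cup R\big).$$

**Lemma 7.** *Almost every list has the following property. For every increasing system, if $Y$ is a uniform subset of $X$ independent of $C$, then $(Y,C)$ is blocked with probability $O(\ell^{-1/2})$.*

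*Proof.* **Step 1: a stable selection.** For a $d$-set $D$, let $p_D$ be the uniform distribution on the $j$-element subsets of $D$.

If $\mathcal D(Y)\ne\emptyset$, let $q_Y$ maximize the entropy $H(q)=-\sum_Rq(R)\ln q(R)$ over the convex hull of $\{p_D:D\in\mathcal D(Y)\}$, and put $h(Y)=1+H(q_Y)$. Otherwise put $q_Y=0$ and $h(Y)=0$. The function $h$ is increasing, and $0\le h\le1+j\ln n=O(\ell^2)$.

We claim that

$$\|q_Y-q_{Y'}\|_1^2\le2\big(h(Y')-h(Y)\big)\qquad\text{whenever }Y\subseteq Y'. \tag{4}$$

This is immediate if $\mathcal D(Y)=\emptyset$. Otherwise $q_Y$ is feasible in the problem defining $q_{Y'}$, so the derivative of $H$ at $q_{Y'}$ towards $q_Y$ is nonpositive. It follows that the support of $q_Y$ lies in that of $q_{Y'}$, and that $-\sum_Rq_Y(R)\ln q_{Y'}(R)\le H(q_{Y'})$. The relative entropy of $q_Y$ with respect to $q_{Y'}$ is therefore at most $H(q_{Y'})-H(q_Y)$. Pinsker's inequality gives (4).

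**Step 2: stability along a uniform $k$-set.** Given a $k$-set $C$, draw a uniform subset $Z$ of $X\setminus C$ and an independent uniform ordering $x_1,\dots,x_k$ of $C$. Put

$$Y_t=Z\cup\{x_1,\dots,x_t\},\qquad R=\{x_1,\dots,x_j\},\qquad M=(n/2)^j/j!.$$

Let $\mathcal E$ be the event $\big||Z|-n/2\big|\le\ell\sqrt n$. It fails with probability $O(\ell^{-2})$. On $\mathcal E$ we have $\binom{|Y_t|}{j}=(1+o(1))M$ for every $t$.

Call a pair of integers $(t,t')$ a ***step*** if

$$j\le t<t'\le2k/3,\qquad t'-t\le1+\frac{t-j}{4\ell}.$$

For a step, define

$$E(t,t')=\mathbb E\Big[\mathbf 1_{\mathcal E}\,M\,\big|q_{Y_t}(R)-q_{Y_{t'}}(R)\big|\Big],$$

where $C$ is drawn from the list. Let $E^\circ(t,t')$ be the same expectation with $C$ uniform over all $k$-sets.

In the latter experiment, $R$ is a uniform $j$-subset of $Y_t$ given $(Y_t,Y_{t'})$. Moreover, $Y_t$ is uniform given its size, which is $t+\mathrm{Binomial}(n-k,1/2)$. So the laws of $Y_t$ and $Y_{t'}$ differ by $O((t'-t)/\sqrt n)$ in total variation. By (4) and Jensen's inequality,

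$$E^\circ(t,t')\le2\sqrt{2\,\mathbb E[h(Y_{t'})-h(Y_t)]}=O\Big(\ell\sqrt{(t'-t)/\sqrt n}\Big). \tag{5}$$

**Step 3: transfer to the list.** We show that almost every list satisfies

$$\sum_{\text{steps }(t,t')}\ \sup_{\mathcal D}\big(E(t,t')-E^\circ(t,t')\big)\le n^{-1/4}. \tag{6}$$

Each supremum is nonnegative, because the empty system is allowed.

Fix a step, put $u=t'-t$, and fix a value $(Y,Y')$ of $(Y_t,Y_{t'})$ that is consistent with $\mathcal E$. Call a $k$-set $C$ *compatible* if $|C\cap Y|=t$ and $Y'\setminus Y\subseteq C$. Let $\pi$ be the probability that a uniform $k$-set is compatible.

Given $|C\cap Y|=t$, the second condition has probability at least $n^{-u}$. Since $|Y|=n/2+O(\ell\sqrt n)$ and $k\ell=o(\sqrt n)$,

$$\pi\ge\binom kt\Big(\frac{|Y|-k}{n}\Big)^{t}\Big(\frac{n-|Y|-k}{n}\Big)^{k-t}n^{-u}\ge\frac12\binom kt2^{-k}n^{-u}.$$

The coefficients $\binom kt$ at least double at each increase of $t$ up to $\lfloor k/3\rfloor$. From there to $2k/3$ they are at least $\binom k{\lfloor k/3\rfloor}$. As $j=o(k)$, this gives $\binom kt\ge\binom kj2^{(t-j)/4}$. The definition of a step gives $n^u\le n2^{(t-j)/4}$. Therefore

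$$\pi m\ge\frac{(k/j)^j}{4n}. \tag{7}$$

For each compatible $C_i$, independently draw a uniform $j$-subset $R_i$ of $C_i\cap Y$. For the other bundles put $R_i=\emptyset$. For every $d$-subset $D$ of $X$, define

$$g_D(C,R)=\mathbf 1[C\text{ is compatible}]\,M\,p_D(R).$$

When the list is random, the pairs $(C_i,R_i)$ are independent and identically distributed. Given compatibility, $R_i$ is a uniform $j$-subset of $Y$. Hence

$$\mathbb E\,g_D\le2\pi,\qquad 0\le g_D\le\beta:=M\Big/\binom dj\le(n/d)^j\le(k/\ell^3)^j.$$

By (7), $\pi m/\beta\ge(\ell^3/j)^j/(4n)\ge n^4$.

Let $g,g'$ range over the convex hull of zero and the functions $g_D$, and set

$$\Gamma(Y,Y')=\frac1\pi\sup_{g,g'}\Big(\frac1m\sum_{i=1}^m|g-g'|(C_i,R_i)-\mathbb E|g-g'|\Big).$$

Lemma 9 in the Appendix gives

$$\mathbb E\,\Gamma(Y,Y')\le8\sqrt{\frac{2n\beta}{\pi m}}=O(n^{-3/2}).$$

Let $P^\circ(Y,Y')$ be the probability of $(Y_t,Y_{t'})=(Y,Y')$ when $C$ is a uniform $k$-set. Given $C$, this event has the same probability for all compatible $C$, and probability zero for the others. The common value is thus $P^\circ(Y,Y')/\pi$. Given $C$ and this event, $R$ is a uniform $j$-subset of $C\cap Y$.

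For every system, $q_Y$ and $q_{Y'}$ lie in the convex hull of zero and the $p_D$. Consequently

$$\sup_{\mathcal D}\big(E(t,t')-E^\circ(t,t')\big)\le\sum_{(Y,Y')}P^\circ(Y,Y')\;\mathbb E_{R_1,\dots,R_m}\Gamma(Y,Y').$$

The right side has expectation $O(n^{-3/2})$ over lists. There are at most $k^2\le n$ steps, so Markov's inequality proves (6).

**Step 4: conclusion.** Fix a list satisfying (6) and Lemma 6, and any increasing system.

Starting from $j$ and always taking the longest step that does not overshoot, we reach any integer $t^*\in[k/3,2k/3]$ in $O(\ell^2)$ steps. Indeed, every step but the first and last multiplies $t-j$ by at least $1+1/(4\ell)$. By (5), (6), the triangle inequality and Cauchy–Schwarz,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,M\,\big|q_{Y_{t^*}}(R)-q_{Z\cup R}(R)\big|\Big]\le O\Big(\ell\sqrt{\ell^2k/\sqrt n}\Big)+n^{-1/4}=O(\ell^{-1/2}). \tag{8}$$

Now let $t^*$ be an independent $\mathrm{Binomial}(k,1/2)$ variable. Then $Y=Y_{t^*}$ is uniform and independent of $C$, with $Z=Y\setminus C$ and $t^*=|Y\cap C|$. Outside an event of probability $O(1/\ell)$, both $\mathcal E$ and $|t^*-k/2|\le k/(2j)$ hold. We restrict attention to such pairs $(Y,C)$. Given the pair, $R$ is a uniform $j$-subset of $Y\cap C$.

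Suppose a $d$-set $D\subseteq Y$ satisfies $|C\cap D|\ge(1-1/j)kd/n$. Since $kd/n\ge j^2$,

$$\mathbb E[Mp_D(R)\mid Y,C]=\frac{M\binom{|C\cap D|}j}{\binom{t^*}j\binom dj}\ge\Big(\frac{(n/2)(|C\cap D|-j)}{t^*d}\Big)^j\ge\Big(\frac{1-2/j}{1+1/j}\Big)^j\ge\frac1{30}.$$

When $\mathcal D(Y)\ne\emptyset$, write $q_Y$ as a mixture of the $p_D$ with $D\in\mathcal D(Y)$, using weights that depend only on $Y$. By Lemma 6(b) and Markov's inequality, sets $D$ with such a large intersection carry at least half of the weight, except with probability $O(1/\ell)$ over $C$. When they do, $\mathbb E[Mq_Y(R)\mid Y,C]\ge1/60$.

If $(Y,C)$ is blocked, then $q_{Z\cup R}(R)=0$ for every $j$-subset $R$ of $Y\cap C$. So each blocked pair outside the exceptional events has conditional expectation at least $1/60$ in (8). Averaging (8) over $t^*$ completes the proof. ∎

### 8.2 Proof of Theorem 1

Fix a list satisfying Lemmas 6 and 7, and write $U$ in the form (1). We work with the set $Y=X\setminus A$ of missing alternatives and the loss

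$$V(Y)=U(X)-U(X\setminus Y)=\sum_{T\subseteq Y}w_T.$$

After renaming the threshold, we must show that

$$\Pr\big(V(Y)\ge\theta>V(Y\setminus C)\big)=O(\ell^{-1/2}). \tag{9}$$

Put $b=n/(k\ell^2)$ and $\sigma=(\ln n)/b$, so that $\sigma\sqrt n\le\ell^{-2}$. A term is *small* if $|T|\le b$, and *large* otherwise. Write $V=V_0+V_1$, where $V_0$ collects the small terms and $V_1$ the large ones.

Let $S$ contain each alternative independently with probability $\sigma$. Let $\mu(Y)$ be the least $v$ such that $\Pr_S(V_0(Y\setminus S)\le v)\ge1/2$. This median is increasing in $Y$, so $\tau(Y)=\theta-\mu(Y)$ is decreasing.

**Step 1: small terms.** We claim that, for every fixed $Y$,

$$\Pr_C\big(V_0(Y\setminus C)<\mu(Y)\big)=O(1/\ell). \tag{10}$$

Let $L(Q)=V_0(Y)-V_0(Y\setminus Q)$. This is the total weight of the small terms inside $Y$ that meet $Q$. For $x\in X$ put $\Delta_x=L(\{x\})$. Let $r=\lceil n/(k\ell)\rceil$, and let $\Delta^*$ be the $r$-th largest of the $\Delta_x$. Define

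$$\delta_x=\min(\Delta_x,\Delta^*),\qquad\Lambda=\sum_{x\in X}\delta_x\ge r\Delta^*.$$

Fewer than $r$ alternatives have $\Delta_x>\Delta^*$. By Lemma 6(a), $C$ contains one of them with probability at most $2/\ell$. If it does not, then $L(C)\le\sum_{x\in C}\delta_x$. This sum has mean at most $2k\Lambda/n=2\Lambda/(b\ell^2)$. Thus $L(C)\le\Lambda/(40b)$ with probability $1-O(1/\ell)$.

To prove (10), it now suffices to show that $L(S)\ge\Lambda/(40b)$ with probability at least $1/2$. We may assume $\Lambda>0$.

For a small term $T\subseteq Y$ and $x\in T$, put $a_{xT}=w_T\delta_x/\Delta_x\le w_T$. With $T$ ranging over these terms, define

$$G_1=\sum_{x\in S}\sum_{T\ni x}a_{xT}=\sum_{x\in S}\delta_x,\qquad G_2=\sum_{x\in S}\sum_{T\ni x}a_{xT}\,|T\cap S|.$$

Since $L(S)=\sum_{x\in S}\sum_{T\ni x}w_T/|T\cap S|$, Cauchy–Schwarz gives $L(S)\,G_2\ge G_1^2$.

The variable $G_1$ has mean $\sigma\Lambda$ and variance at most $\sigma\Delta^*\Lambda\le\sigma\Lambda^2/r$. As $\sigma r\to\infty$, we have $G_1\ge\sigma\Lambda/2$ with probability $1-o(1)$. Also $\mathbb E\,G_2\le\sigma\Lambda(1+\sigma b)\le2\sigma^2b\Lambda$, so $G_2\le10\sigma^2b\Lambda$ with probability at least $4/5$. When both bounds hold, $L(S)\ge\Lambda/(40b)$. This proves (10).

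**Step 2: typical sets.** Call $Y$ *robust* if $\Pr_S(V(Y\setminus S)\ge\theta)\ge0.9$. The function $V$ is increasing, and the laws of $Y$ and $Y\setminus S$ differ by $O(\sigma\sqrt n)$. So the probability that $V(Y)\ge\theta$ while $Y$ is not robust is $O(\ell^{-2})$.

A large term avoids $S$ with probability at most $e^{-\sigma b}=1/n$. Hence $V_1(Y\setminus S)\le10V_1(Y)/n$ with probability at least $0.9$. If $Y$ is robust, some $S$ satisfies this inequality together with $V(Y\setminus S)\ge\theta$ and $V_0(Y\setminus S)\le\mu(Y)$. Therefore

$$\tau(Y)\le10V_1(Y)/n\qquad\text{for every robust }Y. \tag{11}$$

Call $Y$ *deep* if $|Y\setminus T|\ge d$ for every term $T\subseteq Y$. Each term violates this condition for at most $n^d$ sets $Y$. So $Y$ fails to be deep with probability at most $ns_kn^d2^{-n}\le1/n$. This is our only use of the bound on the number of states.

Let $\mathcal B$ be the set of pairs $(Y,C)$ such that $Y$ is robust and deep, and $V_1(Y\setminus C)<\tau(Y)$. By (10) and the estimates above, the probability in (9) is at most $\Pr(\mathcal B)+O(1/\ell)$.

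**Step 3: large terms.** Draw independent variables $\xi_T$, uniform on $(0,1]$. Say that a large term $T$ is *active at* $Y$ if

$$T\subseteq Y\quad\text{and}\quad w_T\ge\sqrt n\,\xi_T\,\tau(Y).$$

Since $\tau$ is decreasing, a term that is active at $Y$ is active at every superset of $Y$. For every realization of $\xi$, we thus obtain an increasing system

$$\mathcal D_\xi(Y)=\{D\subseteq Y:\ |D|=d\text{ and }D\text{ is disjoint from some term active at }Y\}.$$

Fix $(Y,C)\in\mathcal B$, and note that $\tau(Y)>0$. By (11), the probability over $\xi$ that no term is active at $Y$ is at most

$$\exp\Big(-\frac{V_1(Y)}{\sqrt n\,\tau(Y)}\Big)\le e^{-\sqrt n/10}.$$

The probability that some term contained in $Y\setminus C$ is active at $Y$ is at most

$$\frac{V_1(Y\setminus C)}{\sqrt n\,\tau(Y)}<\frac1{\sqrt n}.$$

With probability at least $1/2$, neither event occurs. We claim that $(Y,C)$ is then blocked for $\mathcal D_\xi$.

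First, $\mathcal D_\xi(Y)\ne\emptyset$, because $Y$ is deep and has an active term. Next, suppose that $R\subseteq Y\cap C$ and $R\subseteq D\in\mathcal D_\xi((Y\setminus C)\cup R)$. Then some term active at $(Y\setminus C)\cup R$ avoids $R$. That term lies in $Y\setminus C$ and is active at $Y$, a contradiction.

Lemma 7 applies to every $\mathcal D_\xi$. Averaging over $\xi$ gives $\Pr(\mathcal B)=O(\ell^{-1/2})$, which proves (9). ∎

### 8.3 Proof of Theorem 2

We first turn Theorem 1 into a statement about the joint distribution of $U$ and $N$.

**Lemma 8.** *Fix a list satisfying Theorem 1 and Lemma 6, and a positive additive utility $U$ with at most $s_k$ states. Let $\mathcal G$ be one of the sets of menus $\{U>\theta\}$, $\{U<\theta\}$ or $2^X$. Then, for every integer $r\ge0$,*

$$\Pr(N(A)=r,\ A\in\mathcal G)=\frac{\lambda^r}{r!}\Pr(N(A)=0,\ A\in\mathcal G)+O(e^\lambda\ell^{-1/2}).$$

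*Proof.* By Theorem 1, adding $C$ changes membership in $\mathcal G$ with probability $O(\ell^{-1/2})$. For $\{U<\theta\}$, apply the theorem with a slightly smaller threshold.

Let $a_r$ denote the left side. Given $C_i\subseteq A$, the menu $A$ is distributed as the union of $C_i$ with a uniform menu. Summing over $i$ and using Lemma 6(c),

$$(r+1)a_{r+1}=\lambda\Pr\big(N(A\cup C)=r+1,\ A\cup C\in\mathcal G\big)=\lambda\big(a_r+O(\ell^{-1/2})\big).$$

Iterating, $|a_r-a_0\lambda^r/r!|$ is at most $O(\ell^{-1/2})\sum_{i=1}^r\lambda^i(r-i)!/r!$. The sum is at most $e^\lambda$. ∎

We turn to the theorem, where $\lambda\to\infty$ and $\lambda^4e^{2\lambda}\ell^{-1/2}\to0$.

Summing Lemma 8 over $r\le\lambda^2$ with $\mathcal G=2^X$ gives $e^\lambda\Pr(N(A)=0)\le1+o(1)$. Hence

$$\max_r\Pr(N(A)=r)\le(1+o(1))\max_re^{-\lambda}\frac{\lambda^r}{r!}+o(1)=o(1).$$

So $N(A)\ne N(B)$ with probability $1-o(1)$, and in that case $N$ determines the agent's choice. The error of any utility $U$ is therefore $1/2-\kappa(U)/2+o(1)$, where

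$$\kappa(U)=\mathbb E\big[\operatorname{sgn}(N(A)-N(B))\,\operatorname{sgn}(U(A)-U(B))\big].$$

*Part 1.* Let $P_{r,r'}=\Pr(N(A)=r,\ N(B)=r',\ U(A)>U(B))$. Apply Lemma 8 first conditionally on $B$, and then conditionally on $A$. This gives

$$P_{r,r'}=\frac{\lambda^{r+r'}}{r!\,r'!}P_{0,0}+O(e^{2\lambda}\ell^{-1/2}).$$

The main term is symmetric in $r$ and $r'$. Also $\Pr(N(A)>\lambda^2)\le1/\lambda$. Thus

$$\kappa(U)=2\sum_{r>r'}(P_{r,r'}-P_{r',r})=O(\lambda^4e^{2\lambda}\ell^{-1/2})+O(1/\lambda)=o(1).$$

*Part 2.* By (3), $W$ is a signed additive utility with at most $\lambda4^k+n\le5^k$ states.

*Part 3.* We count the rankings of menus induced by signed utilities with $s=\lfloor2^k/n^3\rfloor$ states. Utilities with fewer states are included, since a state may be zero.

There are at most $(2\cdot n!)^s$ ways to choose a sign and an ordering of $X$ for each state. Given these, the $4^n$ differences $U(A)-U(B)$ are linear forms in the $ns$ numbers $u_i(x)$. Any $v$ linear forms in $w$ variables have at most $(2v+1)^w$ sign patterns. So there are at most $2^{4n^2s}\le\exp(4\cdot2^k/n)$ rankings.

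Fix one ranking, and regard $\kappa$ as a function of the random list. Suppose that $A$ and $B$ have sizes within $\ell\sqrt n$ of $n/2$, as all but $O(\ell^{-2})$ of the pairs do. Each bundle contributes $1$, $0$ or $-1$ to $N(A)-N(B)$, and the probabilities of $1$ and $-1$ differ by $O(2^{-k}k\ell/\sqrt n)$. The law of $N(A)-N(B)$ is therefore within $O(\lambda\ell^{-4})$ of the law of its negative. Thus $\mathbb E\kappa=O(\ell^{-2})$.

Replacing one bundle changes $\kappa$ by at most $8\cdot2^{-k}$. The bounded differences inequality gives

$$\Pr\big(|\kappa-\mathbb E\kappa|>1/\ell\big)\le2\exp\Big(-\frac{2^k}{32\lambda\ell^2}\Big).$$

A union bound over the rankings completes the proof. ∎

### 8.4 Proof of Proposition 3

Let $\eta=\varepsilon/10$ and

$$F(A)=\Pr_B(A\rhd B)+\tfrac12\Pr_B(A\approx B).$$

This function represents the preference, is increasing, and takes values in $[0,1]$.

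Lay out the indifference classes in order as intervals partitioning $[0,1]$, with lengths equal to their probabilities. Then $F$ assigns each class its midpoint. Any other class with midpoint within $2\eta$ of $F(A)$ lies within $4\eta$ of $F(A)$. Hence $\Pr(0<|F(A)-F(B)|\le2\eta)\le8\eta$.

It therefore suffices to find $\widehat F$ and $U$ such that

$$\Pr\big(|\widehat F(A)-F(A)|>\eta\big)\le\eta,\qquad\widehat F(A)>\widehat F(B)\ \Longrightarrow\ U(A)>U(B). \tag{12}$$

The error of $U$ is then at most $2\eta+8\eta=\varepsilon$.

*Part 1.* Let $S$ contain each alternative independently with probability $\sigma=c\eta^2/\sqrt n$. For a small absolute constant $c>0$, the total variation bound gives $\mathbb E[F(A\cup S)-F(A)]\le\eta^2/8$. So all but a fraction $\eta/4$ of the menus satisfy

$$\Pr_S\big(F(A\cup S)\le F(A)+\eta\big)\ge1/2.$$

All but $o(1)$ of the menus satisfy $|X\setminus A|\ge n/3$, in which case each value of $A\cup S$ has probability at most $e^{-\sigma n/3}$. A menu with both properties has at least $e^{\sigma n/3}/2$ supersets $K$ with $F(K)\le F(A)+\eta$.

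Draw $\lceil2^ne^{-\sigma n/4}\rceil$ independent uniform subsets of $X$. For each such menu, the sample includes one of these supersets with probability $1-o(1)$. Hence some sample does so for all but a fraction $\eta$ of all menus.

Add $X$ to this sample, and order it as $K_1,\dots,K_s$ with $F(K_1)\le\dots\le F(K_s)$. Define

$$\widehat F(A)=\min\{F(K_i):A\subseteq K_i\},\qquad U(A)=\sum_{i=1}^s2^{-i}\,\mathbf 1[A\not\subseteq K_i].$$

The first condition in (12) holds by construction. For the second, suppose $\widehat F(A)>\widehat F(B)$, and let $i$ be the first index with $B\subseteq K_i$. None of $K_1,\dots,K_i$ contains $A$, so

$$U(A)-U(B)\ge2^{-i}-\sum_{i<i'\le s}2^{-i'}>0.$$

Finally, $U$ is positive and has $s\le2^{n-c_1\sqrt n}$ states, for a suitable $c_1>0$.

*Part 2.* We use the argument of Bshouty and Tamon. Expand $F=\sum_T\phi_T\chi_T$ in the orthonormal basis $\chi_T(A)=(-1)^{|T\setminus A|}$. The derivative $\partial_xF(A)=\big(F(A\cup\{x\})-F(A\setminus\{x\})\big)/2$ lies in $[0,1]$. Hence

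$$\sum_T|T|\phi_T^2=\sum_x\mathbb E(\partial_xF)^2\le\sum_x\mathbb E\,\partial_xF=\sum_x\phi_{\{x\}}\le\sqrt n.$$

Let $\widehat F$ be the part of the expansion with $|T|\le r=\lceil\sqrt n/\eta^3\rceil$. Then $\mathbb E(\widehat F-F)^2\le\eta^3$, and Markov's inequality gives the first condition in (12).

As a polynomial of degree at most $r$ in the indicators $\mathbf 1[x\notin A]$, the function $\widehat F$ is a constant plus a linear combination of the functions $\mathbf 1[A\cap T\ne\emptyset]$ with $1\le|T|\le r$. Dropping the constant gives a signed additive utility $U$ that satisfies (12) and has at most $n^r$ states. ∎

### 8.5 Proof of Theorem 5

For $x\notin A$, we have $x\in f_{\succeq_i}(A)$ exactly when $A$ meets $T_{ix}=\{y\ne x:y\succeq_ix\}$. The total of a positive vote is therefore

$$U_x(A)=\sum_i\alpha_{ix}\,\mathbf 1[A\cap T_{ix}\ne\emptyset].$$

This is a positive additive utility with at most $s_k$ states, and it does not depend on whether $x\in A$.

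Generate a random query by drawing $x$ and a uniform menu independently, and deleting $x$ from the menu. The deletion changes $N$ with probability at most $\lambda k/n=o(1)$. So it suffices to compare the events $\{U_x(A)>\theta_x\}$ and $\{N(A)\ge1\}$ for a uniform $A\subseteq X$.

Here $\lambda\to\ln2$. Sum Lemma 8 over $r\le\ell^{1/4}$, and bound the remaining probability by Markov's inequality. Uniformly in $x$ and in the vote, we obtain $\Pr(N=0)=1/2+o(1)$ and

$$\Pr(N\ge1,\ U_x>\theta_x)=\Pr(N=0,\ U_x>\theta_x)+o(1).$$

Adding $\Pr(N=0,\ U_x\le\theta_x)$ to both sides shows that the vote is correct with probability $\Pr(N=0)+o(1)=1/2+o(1)$.

For the last assertion, take each $x$ and each set $T$ occurring in (3). Form the weak order with two indifference classes whose upper class is $T\cup\{x\}$. For $x\notin A$, it places $x$ in the closure of $A$ exactly when $A$ meets $T$. With the coefficients in (3) as weights, the vote at $x$ totals $N(A)$, so the threshold zero gives the correct answer. At most $nm2^k\le n4^k$ weak orders are used. ∎

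## References

Ajtai, M. and Y. Gurevich (1987). Monotone versus positive. *Journal of the ACM* 34.

Blais, E., J. Håstad, R. A. Servedio and L.-Y. Tan (2014). On DNF approximators for monotone Boolean functions. *Proceedings of ICALP*, 235–246.

Blum, A., C. Burch and J. Langford (1998). On learning monotone Boolean functions. *Proceedings of FOCS*.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Bshouty, N. H. and C. Tamon (1996). On the Fourier spectrum of monotone functions. *Journal of the ACM* 43.

Chambers, C. P., A. D. Miller and M. B. Yenmez (2020). Closure and preferences. *Journal of Mathematical Economics* 88.

Chen, L. H. Y. (1975). Poisson approximation for dependent trials. *Annals of Probability* 3.

Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3.

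Dekel, E., B. L. Lipman and A. Rustichini (2001). Representing preferences with a unique subjective state space. *Econometrica* 69.

Gorno, L. (2016). Additive representation for preferences over menus in finite choice settings. *Journal of Mathematical Psychology* 71.

Hamze Bajgiran, H. and F. Echenique (2022). Closure operators: Complexity and applications to classification and decision-making. arXiv:2202.05339.

Kopylov, I. (2009). Finite additive utility representations for preferences over menus. *Journal of Economic Theory* 144.

Kreps, D. M. (1979). A representation theorem for "preference for flexibility." *Econometrica* 47.

Mikulincer, D. and D. Reichman (2022). Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275.

Nehring, K. (1999). Preference for flexibility in a Savage framework. *Econometrica* 67.

O'Donnell, R. and K. Wimmer (2007). Approximation by DNF: examples and counterexamples. *Proceedings of ICALP*.

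Talagrand, M. (1996). How much are increasing sets positively correlated? *Combinatorica* 16.

## A Appendix

### A.1 Sampling distances in a convex hull

The following consequence of standard empirical process inequalities was used in Lemma 7.

**Lemma 9.** *Let $\omega_1,\dots,\omega_m$ be independent and identically distributed on a finite set. Let $\mathcal F$ be a family of at most $e^n$ functions on that set, each with values in $[0,\beta]$ and mean at most $\alpha$. If $m\alpha\ge n\beta>0$, then*

$$\mathbb E\sup_{g,g'\in\operatorname{conv}\mathcal F}\Big(\frac1m\sum_{i=1}^m|g-g'|(\omega_i)-\mathbb E|g-g'|\Big)\le8\sqrt{\frac{n\alpha\beta}m}.$$

*Proof.* Let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs. By symmetrization, the left side is at most

$$\frac2m\,\mathbb E\sup_{g,g'}\sum_i\epsilon_i\,|g-g'|(\omega_i).$$

The contraction principle states that applying a 1-Lipschitz function to each coordinate does not increase the expected supremum of such a signed sum (Boucheron, Lugosi and Massart 2013, Chapter 11). We may therefore remove the absolute values. A linear function on a convex hull is maximized at a generator, so we obtain the upper bound

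$$\frac4m\,\mathbb E\max_{g\in\mathcal F}\sum_i\epsilon_ig(\omega_i).$$

For $g\in\mathcal F$ and $0<t\le1/\beta$,

$$\mathbb E\,e^{t\epsilon_ig(\omega_i)}\le1+t^2\,\mathbb Eg^2\le e^{t^2\alpha\beta}.$$

By Jensen's inequality, the expected maximum is at most $n/t+tm\alpha\beta$. The choice $t=\sqrt{n/(m\alpha\beta)}$ is allowed because $m\alpha\ge n\beta$, and it gives the stated bound. ∎
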